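# Pairwise Ambiguity Decomposition: When Does Diversity Determine Ensemble Performance?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized ambiguity decomposition of Audhkhasi, Sethy, Ramabhadran and Narayanan bounds the loss of an ensemble, for a metric loss function, using the losses of the experts and the pairwise losses between them. We ask when these quantities determine the ensemble loss exactly, by any formula at all. We answer this for every loss that is an increasing function of a geodesic metric. A formula exists if and only if the output space is a real tree or a convex subset of a Hilbert space, a hyperbolic space or a sphere, of any dimension. In every other space, no label-free measure of diversity suffices, even for two experts. Geometrically, the theorem classifies all geodesic spaces with convex bisectors. It thereby frees Busemann's bisector theorem from its compactness, extendability and non-branching hypotheses. We also give the exact decompositions, a dimension-free stability result, and applications to common loss functions.

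## I. Introduction

Ensembles are used for many kinds of output, and the loss is often an increasing function of a distance. Examples include

- *Vector regression*, with a norm of the residual.
- *Embeddings and probability vectors*, with cosine, Hellinger or hyperbolic distance.
- *Hierarchical labels*, with path length in a taxonomy.
- *Distributional forecasts*, with Wasserstein distance.

Ensemble performance is commonly explained through the accuracy of the experts and their pairwise disagreement [3]. For squared error this explanation is complete. If $f=\sum_k w_kf_k$ is a convex ensemble and $Y$ is the target, the ambiguity decomposition (AD) [2] can be written as

$$(Y-f)^2=\sum_k w_k(Y-f_k)^2-\frac12\sum_{j,k}w_jw_k(f_j-f_k)^2 .$$

Audhkhasi et al. [1] proved a generalized ambiguity decomposition (GAD) for smooth losses, and their Corollary 2 puts it in pairwise form for metric losses. Both results are inequalities with a remainder. Does the remainder come from the chosen form of the decomposition, or do the individual and pairwise losses carry too little information?

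Absolute error shows that both can happen. For two equally weighted experts on the line,

$$|Y-f|=\max\{|Y-f_1|,|Y-f_2|\}-\tfrac12|f_1-f_2| .$$

In the plane with the $\ell_1$ loss, take $f_1=(0,0)$, $f_2=(2,2)$ and $f=(1,1)$. The targets $(1,1)$ and $(2,0)$ both give each expert loss $2$, yet the ensemble has loss $0$ on one and $2$ on the other. No label-free notion of diversity can account for the difference.

Earlier characterizations concern additive formulas. Wood et al. [4] give these for Bregman divergences. Heskes [5] shows that no other continuous loss has a clean additive decomposition, up to a change of variables. Among symmetric losses this leaves only squared error. These results do not address formulas like the one for absolute error.

The closest earlier work is geometric. Busemann [6, §§46–47] proved that a G-space of dimension greater than one with flat bisectors is Euclidean, hyperbolic or spherical. A G-space has compact closed balls, and its geodesics extend and do not branch. The related "intrinsic four-point properties" were studied under similar assumptions [7], [8]. Riemannian versions are due to Beem [9] and Louvet and Paindaveine [10]. Lebedeva and Petrunin [11] obtain the classical spaces and universal trees by assuming that every partial isometry extends. Such hypotheses exclude the probability simplex, finite taxonomies and spaces of distributions.

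This paper presents a pairwise ambiguity decomposition (PAD) theorem for arbitrary geodesic spaces. It assumes no completeness, local compactness, homogeneity, extendability or non-branching, and no regularity of the formula. Like GAD, it applies pointwise. We prove it in Section II, apply it to common losses in Section III, and conclude in Section IV.

## II. Pairwise Ambiguity Decomposition (PAD) Theorem

Let $(\mathcal Y,d)$ be a geodesic space, so that any two points are joined by a *segment*, an isometric copy of an interval. Write $|xy|=d(x,y)$. The loss is $l=\psi\circ d$ with $\psi$ strictly increasing. This covers squared error, which is not itself a metric.

Fix a segment for each pair of points. The *convex ensemble* of $f_1,\dots,f_K$, with positive weights summing to one, is their inductive mean. That is, $g_1=f_1$, the point $g_k$ lies at fraction $w_k/(w_1+\dots+w_k)$ of the segment from $g_{k-1}$ to $f_k$, and $f=g_K$. For straight segments in a normed space this is $\sum_kw_kf_k$.

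We start from a much weaker requirement than a pairwise formula.

> **(LF)** For all $f_1\ne f_2$ there are a point $f\notin\{f_1,f_2\}$ with $|f_1f|+|ff_2|=|f_1f_2|$ and a function $\Phi_{f_1,f_2}$ such that $l(Y,f)=\Phi_{f_1,f_2}\big(l(Y,f_1),l(Y,f_2)\big)$ for all $Y\in\mathcal Y$.

Since $\Phi$ may depend arbitrarily on the predictions, (LF) allows every label-free diversity measure. **Lemmas 1–10 assume (LF).**

**Lemma 1 (Convex Half-Spaces).** *Any two points $a,b$ are joined by a unique segment $[a,b]$. Every set $\{z:|xz|\le|x'z|\}$ is convex, and hence so is every bisector $\{z:|xz|=|x'z|\}$.*

*Proof.* Let $\gamma$ be a segment from $a$ to $b$, and let $f$ be given by (LF) for this pair. Some $y\in\gamma$ has the same distances to $a,b$ as $f$. Hence $|yf|=|ff|=0$, and $f\in\gamma$.

Put $h(z)=|xz|-|x'z|$. By (LF), between any two zeros of $h$ on $\gamma$ lies a third. The zero set is closed, so it is an interval. Thus $h\le0$ at the ends of $\gamma$ forces $h\le0$ on $\gamma$.

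If $\gamma'$ also joins $a$ to $b$, take $x=\gamma'(t)$ and $x'=\gamma(t)$. Then $h$ vanishes at $a$ and $b$, hence at $x'$. So $x=x'$. ∎

We will use the following consequence repeatedly:

$$x'\in\operatorname{conv}A\ \text{ and }\ |xv|\le|x'v|\ \text{ for all }v\in A\quad\Longrightarrow\quad x=x'. \tag{1}$$

**Lemma 2 (Continuity).** *Segments depend continuously on their endpoints.*

*Proof.* Let $a_n\to a$ and $b_n\to b$, where we may assume $\ell=|ab|>0$. Parametrize the segments $\gamma_n,\gamma$ on $[0,\ell]$ at constant speed. The function $e(t)=\limsup_n|\gamma_n(t)\gamma(t)|$ is Lipschitz and vanishes at $0$ and $\ell$.

Let $0<t<\ell$, and suppose $z\notin[a,b]$ is within a small $\epsilon$ of $\gamma(t)$. Choose $t'$ with $\ell-|zb|<t'<|za|$, so that $|t'-t|<\epsilon$. For large $n$, the point $\gamma_n(t')$ is closer than $z$ to both $a$ and $b$. Lemma 1 gives $e(t')\le|z\gamma(t')|<2\epsilon$. Hence $e(t)=0$ whenever $\gamma(t)$ is a limit of points outside $[a,b]$.

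Suppose $e>0$ on a maximal interval $(t_0,t_1)$ with midpoint $t$. Put $p=\gamma(t_0)$ and $q=\gamma(t_1)$. By the above, the open segment $(p,q)$ is an open subset of $\mathcal Y$. The distances from $\gamma_n(t)$ to $p$ and $q$ tend to $|pq|/2$. Since $e(t)>0$, some $x=\gamma_n(t)$ lies outside $[p,q]$ and satisfies $\big||xp|-|xq|\big|<|pq|$.

Choose $v\in(p,q)$ with $|xp|+|pv|=|xq|+|qv|$. The segment $[x,v]$ passes through $p$ or $q$, and so by this equality through both. Then $[p,q]\subset[x,v)$, which contradicts $v\in[p,q]$. ∎

**Lemma 3 (Hull of Three Experts).** *The set $\operatorname{conv}\{u,v,w\}$ equals $\bigcup_{z\in[v,w]}[u,z]$. In particular, it is compact.*

*Proof.* Let $x$ be in the hull and $r=|ux|$. For $z\in[v,w]$, let $z^r\in[u,z]$ be at distance $\min(r,|uz|)$ from $u$. The closed sets

$$\{z:|z^rv|\le|xv|\}\qquad\text{and}\qquad\{z:|z^rw|\le|xw|\}$$

contain $v$ and $w$ respectively. If $z$ were in neither, the triangle inequality would give $z^r\neq z$, so $|uz^r|=r$. Then (1) would give $x=z^r$, which is absurd. So the two sets cover $[v,w]$ and must meet. At a common point, (1) gives $z^r=x$. Compactness follows from Lemma 2. ∎

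We next study branching. Two segments from a common point *overlap* if they share another point, and hence an initial piece. A triangle is a *tripod* if its three sides have a common point. It is *proper* if its vertices are distinct and its sides meet only at their shared vertices. Deleting the overlap at each vertex of a non-tripod leaves a proper triangle.

A triangle $uvw$ has a *tail* at $u$ if $u\in[y,v]\cap[y,w]$ for some $y\neq u$.

**Lemma 4 (Tail Inequality).** *If $uvw$ has a tail at $u$ and $[w,u]\cap[w,v]=\{w\}$, then $|vw|\le|vu|$.*

*Proof.* Suppose $|vw|>|vu|$. Moving $y$ toward $u$, we may assume $0<t=|yu|<|vw|-|vu|$.

We first show that $\Sigma=\{z:u\in[y,z]\}$ is convex. Let $z\in[z_1,z_2]$ with $z_1,z_2\in\Sigma$. Take $u'\in[y,u]$ and $z'\in[y,z]$ at distance $\min(t,|yz|)$ from $y$. Then $u'$ is at least as close as $z'$ to each of $y,z_1,z_2$, so $u'=z'$ by (1). Thus $z\in\Sigma$ or $z\in[y,u)$. The latter is impossible, since it gives $|z_1z_2|=|z_1u|+|uz_2|+2|uz|$.

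Since $|yv|<|wv|$, some $p\in[w,v]$ is equidistant from $y$ and $w$. So is the midpoint $q$ of $[y,w]$, which lies on $[u,w]$. Both points are in $\Sigma$, and therefore

$$|wz|=|yz|=t+|uz|\qquad\text{for all }z\in[p,q].$$

Let $g(z)\in[w,z]$ be at distance $t$ from $w$. Then

$$|g(z)z|=|uz|,\qquad |g(z)p|\ge|up|,\qquad |g(z)q|\ge|uq| .$$

If both inequalities were strict, a point of $[y,u)$ near $u$ would be closer than $g(z)$ to $p$ and $q$ but farther from $z$. This contradicts Lemma 1. So one of them is an equality, which means $g(z)\in\{g(p),g(q)\}$.

By continuity, $g(p)=g(q)$. This point lies in $[w,v]\cap[w,u]$ and differs from $w$, a contradiction. ∎

**Lemma 5 (No Tails).** *A proper triangle has no tail. Consequently, every triangle is proper or a tripod.*

*Proof.* Suppose $uab$ is proper with a tail at $u$. We claim that there are $w\in(u,a)$ and $v\in(u,b]$ such that $uvw$ is proper and

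$$z\notin[u,a]\ \text{ and }\ [u,z]\text{ overlaps }[u,a]\qquad\text{for all }z\in(w,v). \tag{2}$$

Let $b_0$ be the last point of $[u,b]$ with $u\in[a,b_0]$. Then $b_0\ne b$. For $b_1$ slightly beyond $b_0$ we have $u\notin[a,b_1]$ and $|ab_1|>|ub_1|$. Deleting the overlaps of $uab_1$ leaves a proper triangle $uwv$, with $a,w,v,b_1$ in this order on $[a,b_1]$. In particular, $(w,v)$ misses $[u,a]$. Two applications of Lemma 4 give $w\ne a$ and $|vw|\le|vu|$.

For $z\in(w,v)$, the point $a$ provides a tail at $w$ for the triangle $wzu$. If $[u,z]$ did not overlap $[u,a]$, Lemma 4 would give $|zu|\le|zw|$. Then $|uz|+|zv|\le|wv|\le|uv|$, so $z\in[u,v]$, contradicting properness. This proves the claim.

Apply the claim again to $uvw$, with $v$ in the role of $a$. We obtain $z'\in\operatorname{conv}\{u,v,w\}\setminus[u,v]$ such that $[u,z']$ overlaps $[u,v]$. By Lemma 3, $z'\in[u,z]$ for some $z\in[w,v)$. By (2), $[u,z]$ then overlaps both $[u,a]$ and $[u,b]$, which is impossible. ∎

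**Lemma 6 (Branching Forces a Tree).** *Either $\mathcal Y$ is a real tree, or any two overlapping segments from a common point are nested.*

*Proof.* Suppose $[a,b]$ and $[a,c]$ overlap and are not nested. By Lemma 5, $abc$ is a tripod whose centre $o$ is not a vertex. Let $\epsilon$ be the length of its shortest leg, and let $0<|ox|\le\epsilon$.

Suppose $o\notin[a,x]\cup[b,x]$. A point $c'\in[o,c]$ with $|oc'|$ slightly below $|ox|$ is then farther than $x$ from $a$ and $b$, but closer to $o$. This contradicts Lemma 1. By symmetry, $o$ lies between $x$ and at least two of $a,b,c$.

Hence, for any two such points $x,x'$, the triangle $oxx'$ has a tail at $o$ and is a tripod. So $[o,x]$ and $[o,x']$ overlap unless $|xx'|=|ox|+|ox'|$.

Suppose $ovw$ is proper, and fix $0<r\le\min\{\epsilon,d(o,[v,w])\}$. The point of $[o,z]$ at distance $r$ from $o$ is continuous in $z\in[v,w]$. So $[o,z]$ and $[o,z']$ overlap for nearby $z,z'$. Overlap is transitive, so $[o,v]$ overlaps $[o,w]$, a contradiction. (This local constancy step also appears in [11, Proposition 3.7].)

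Thus all triangles at $o$ are tripods. Any three points therefore lie in a finite metric tree formed by their segments to $o$, and $\mathcal Y$ is a real tree. ∎

In Lemmas 7–10 we assume the second alternative, so every triple of points is collinear or proper. Fix a proper triangle $abc$. Let $T$ be its convex hull, $J$ the union of its sides, and $U=T\setminus J$. Balls $B(o,r)$, circles $C(o,r)$ and bisectors are taken inside $T$. A *chord* is a segment that meets $U$ and has both ends in $J$. For $0<t\le1$, let $H_{y,t}(x)$ be the point at fraction $t$ of $[y,x]$.

**Lemma 7 (Planarity).** *The set $U$ is convex, dense in $T$, and homeomorphic to an open subset of the plane. For $y\in T$, each $H_{y,t}$ is an open map from $U$ to $U$. Two distinct points of $U$ lie on exactly one chord. For $0<r<d(o,J)$, the circle $C(o,r)$ is a simple closed curve.*

*Proof.* Consider the map $x\mapsto(|xa|-|xc|,\,|xb|-|xc|)$. If two points of $T$ have the same image, one is at least as close as the other to all of $a,b,c$. They then coincide by (1). Since $T$ is compact, the map embeds $T$ in $\mathbb R^2$.

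Let $V$ be the interior of $T$ in $\mathbb R^2$. By Lemma 2, $T$ is contractible, so $V$ contains the inside of the Jordan curve $J$.

The map $H_{y,t}$ is continuous, and it is injective by non-branching. By invariance of domain, it is an open map from $V$ to $V$. Hence $(y,x]\subset V$ for $x\in V$, so $V$ is convex and dense.

For $t$ near $1$, the map $H_{y,t}$ is uniformly near the identity, and Brouwer's theorem gives $x\in H_{y,t}(V)$. So every nontrivial segment $[y,x]\subset T$ with $x\in V$ extends beyond $x$. By compactness, it extends to a point of $T\setminus V$.

Suppose $V$ meets $[b,c]$, so that it contains $(b,c)$. The conditions $b\in[a,x]$ and $c\in[a,x]$ define disjoint nonempty closed subsets of $[b,c]$. Hence some $x\in(b,c)$ satisfies neither. Extending $[a,x]$ and using Lemma 3 gives $x\in[a,z)$ with $z\in[b,c]$, say with $x\in[b,z)$. Then $[z,a]$ and $[z,b]$ are nested, so $b\in[a,x]$, a contradiction.

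Thus $V$ misses $J$. Being connected, $V$ is the inside of $J$, and density gives $V=U$.

Chords exist by extension. They are unique by non-branching, since their interiors lie in $U$. Finally, sending $z\in J$ to the point of $[o,z]$ at distance $r$ from $o$ is a continuous bijection onto $C(o,r)$. ∎

The idea of reflecting in a bisector is Busemann's [6]. We need a local version.

**Lemma 8 (Reflections).** *The bisector $L$ of distinct points $x,x'\in U$ is a chord. Let $p\in L\cap U$ and $R=d(p,J)$.*

*(a) For $0<r<R$, the chord $L$ cuts $C(p,r)$ into two closed arcs. On each arc, the distance to any $q\in L\cap U\setminus\{p\}$ is injective.*

*(b) Some isometry $\sigma$ of $B(p,R/2)$ fixes exactly the points on $L$. It swaps $x$ and $x'$ if they lie in this ball.*

*Proof.* Put $h(z)=|xz|-|x'z|$. For $z\in L$, the triangle inequality and non-branching give

$$h<0\text{ on }(z,x],\qquad h>0\text{ on }(z,x']. \tag{3}$$

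These signs persist on extensions of the two segments, since $L$ is convex.

By (3), $L$ has no interior, so it contains no proper triangle. Being compact and convex, $L$ is a segment. It meets $U$ at the midpoint of $[x,x']$. By (3), $h$ vanishes at least twice on each small circle about a point of $L\cap U$. So no end of $L$ is in $U$, and $L$ is a chord.

The sides $U_\pm=U\cap\{\pm h>0\}$ are convex. Indeed, for $w\in U_+$, the open set $H_{w,t}(U_+)$ lies in $\{h\ge0\}$, so it misses $L$ by (3).

The circle $C(p,r)$ meets $L$ twice, and by (3) it has one arc on each side. Suppose two of its points are equidistant from $q$. Their bisector contains $p$ and $q$, so it equals $L$. They are therefore off $L$, with midpoint on $L$, and must lie on opposite sides. This proves (a).

The distance to $q$ thus has the same range on both arcs. Each $w\in B(p,R)\setminus L$ therefore has a unique partner $\sigma w$ on the other side with the same distances to all points of $L$. Let $\sigma$ fix $L$.

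If $v,w$ are on opposite sides, or one is on $L$, then $[v,w]$ meets $L$ at some $z$. Hence $|\sigma v\,\sigma w|\le|vz|+|zw|=|vw|$. Since $\sigma$ is an involution,

$$|\sigma v\,\sigma w|=|vw|\qquad\text{unless $v$ and $w$ are on the same side.} \tag{4}$$

Now take a small closed ball of radius $r$ about $w$ inside $U_+\cap B(p,R)$, and put $W=U_-\cap B(p,R)$. We claim that $g(v)=|\sigma v\,\sigma w|$ is locally constant on $C(w,r)$.

Given $v\in C(w,r)$, choose $z\in W$ off the chord through $v$ and $w$. Then $|zv|$ lies strictly between the values $|zw|\pm r$, both of which are attained on the circle. So another point $v^*$ of the circle has $|zv^*|=|zv|$. By (3), applied to the pair $v,v^*$, the difference of the distances to these points changes sign in every ball about $z$. Hence, for all $\tilde v\in C(w,r)$ near $v$, the bisector of $\tilde v,v^*$ contains some $\tilde z\in W$.

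That bisector also contains $w$, and so contains a point $z_0\in[w,\tilde z]\cap L$. By (4), the bisector of $\sigma\tilde v,\sigma v^*$ contains $z_0$ and $\sigma\tilde z$, and $z_0\in[\sigma w,\sigma\tilde z]$. Being a chord, it contains $\sigma w$. Thus $g(\tilde v)=g(v^*)$, which proves the claim.

To evaluate the constant, take $v\in[w,p]$ and extend $[w,p]$ to a point $z\in W$. By (4), the segments $[\sigma z,\sigma v]$ and $[\sigma z,\sigma w]$ both contain $p$. They are therefore nested, and $g(v)=|zw|-|zv|=r$.

Hence $\sigma$ preserves all sufficiently small distances from each point, so it does not increase lengths. Segments between points of $B(p,R/2)$ stay in $B(p,R)$. So $\sigma$ is a 1-Lipschitz involution of $B(p,R/2)$, and thus an isometry. ∎

**Lemma 9 (Polar Coordinates).** *Let $o\in U$ and $\rho=d(o,J)/4$. There is a continuous function $D$ with the following property. For every $x\in B(o,\rho)$, the ball $\bar B(x,\rho)$ has polar coordinates in which $(r,\theta)$ and $(s,\theta')$ are at distance $D(r,s,\theta-\theta')$. The function $D$ is symmetric in $r,s$ and even in $\theta$. For $r,s>0$, it increases strictly from $|r-s|$ to $r+s$ on $0\le\theta\le\pi$.*

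*Proof.* The isometries of $\bar B(o,\rho)$ fixing $o$ form a compact group. By Lemma 8, this group is transitive on $C(o,\rho)$. Its Haar measure induces an invariant measure on that circle, with full support and no atoms. Parametrize the circle by $\theta\in\mathbb R/2\pi\mathbb Z$ in proportion to this measure, and extend $\theta$ along radii.

The group then acts by maps $\theta\mapsto\theta_0\pm\theta$. Reflections have fixed points on the circle and can swap any two of its points, so they give all maps $\theta\mapsto\theta_0-\theta$. Their products give all rotations. This defines $D$ at $o$.

The mirror of $\theta\mapsto-\theta$ is a chord containing the radii $\theta=0$ and $\theta=\pi$. This gives the end values of $D$, and Lemma 8(a) gives strict monotonicity. Finally, the reflection swapping $o$ and $x$, with $p$ their midpoint, carries $\bar B(o,\rho)$ onto $\bar B(x,\rho)$. ∎

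Angles $\angle_x(y,z)\in[0,\pi]$ are now defined near $o$, and each is a continuous function of the three distances. Let $\mathbb M_\kappa$ be the model plane of curvature $\kappa$. Its metric is $dr^2+\operatorname{sn}_\kappa(r)^2d\theta^2$, where $\operatorname{sn}_\kappa''=-\kappa\operatorname{sn}_\kappa$, $\operatorname{sn}_\kappa(0)=0$ and $\operatorname{sn}_\kappa'(0)=1$.

**Lemma 10 (Constant Curvature).** *For some $\kappa$, the hull $T$ is isometric to a solid triangle in $\mathbb M_\kappa$ containing no antipodal pair.*

*Proof.* In Steps 1–4, all points are near a given $o\in U$ and all radii are small.

*Step 1: a first variation exists.* Put $\chi_t(r,\phi)=(r-D(r,t,\phi))/t\in[-1,1]$. This is decreasing in $\phi\in[0,\pi]$. For $r\le r'$, the triangle inequality gives

$$\chi_t(r,\phi)\le\chi_t(r',\phi)\le-\chi_t(r,\pi-\phi). \tag{5}$$

Let $E$ be the set of pairs $(r,\phi)$ with $0<\phi<\pi$ for which the outer terms have a common limit as $t\to0$.

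For $0<\theta<\pi$, the distance from $y=(r,\theta)$ to $x=(s,0)$ is Lipschitz in $s$, and hence differentiable for almost every $s$. At such an $s$, the distance $|xy|$ and the angle at $x$ between $y$ and the forward direction form a pair in $E$. Letting $s\to0$ shows that $E$ is dense.

By (5), the common limit depends only on $\phi$. It extends to a nonincreasing function $\chi$ on $(0,\pi)$, with $\chi(\pi-\phi)=-\chi(\phi)$ almost everywhere. Extend $\chi$ evenly and periodically. Squeezing between points of $E$ shows that

$$\chi_{t_n}(r_n,\phi_n)\to\chi(\phi) \tag{6}$$

whenever $t_n\to0$, $r_n\to r>0$ and $\phi_n\to\phi$, provided $\phi\notin\pi\mathbb Z$ is a continuity point of $\chi$.

Integrating in $s$ gives $D(r,s,\theta)-r\le s\sup|\chi|$. Letting $\theta\to\pi$ shows that $\sup|\chi|=1$. In particular, the Fourier coefficient $\hat\chi(1)$ is positive.

*Step 2: the first variation is the cosine.* Fix $r>0$ and an angle $\alpha$ with $\alpha/\pi$ irrational. Let $x_t=(t,\alpha)$ and $y_\phi=(r,\phi)$. By continuity of angles, we can choose the angular coordinate at $x_t$ so that the coordinate of each $y_\phi$ tends to $\phi$.

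Let $z_t$ be at distance $t$ from $x_t$ in direction $-\alpha$, and write $z_t=(\lambda_tt,\omega_t)$ about $o$. Along a subsequence, $\lambda_t\to\lambda\in[0,2]$ and $\omega_t\to\omega$. Compute $(|y_\phi o|-|y_\phi z_t|)/t$ both directly and by way of $x_t$. By (6),

$$\lambda\,\chi(\phi-\omega)=\chi(\phi-\alpha)+\chi(\phi+\alpha)$$

for all but countably many $\phi$. Hence $\lambda|\hat\chi(n)|=2|\cos n\alpha|\,|\hat\chi(n)|$. Taking $n=1$ gives $\lambda=2|\cos\alpha|$, and so $\hat\chi(n)=0$ for $n\ne\pm1$. Thus $\chi=\cos$. By monotonicity,

$$D(r,t,\phi)=r-t\cos\phi+o(t), \tag{7}$$

uniformly in $\phi$ and locally uniformly in $r>0$.

*Step 3: the law of sines.* The function $\delta\mapsto D(s,s,\delta)$ is continuous and subadditive. So $D(s,s,\delta)/\delta$ tends to its supremum $S(s)\in(0,\infty]$ as $\delta\downarrow0$.

Let $y=(r,0)$, $x=(s,\theta)$ with $0<\theta<\pi$, and $x_\delta=(s,\theta+\delta)$. Since $|ox_\delta|=|ox|$, equation (7) gives $\angle_x(o,x_\delta)\to\pi/2$. Applying (7) to $y$, and using that $D$ increases in $\theta$, we get the right derivative

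$$\partial_\theta^+D(r,s,\theta)=S(s)\sin\angle_x(o,y).$$

A monotone function has a finite derivative somewhere, so $S$ is finite. The symmetry of $D$ now gives

$$S(|ox|)\sin\angle_x(o,y)=S(|oy|)\sin\angle_y(o,x). \tag{8}$$

This is Bolyai's form of the law of sines. It holds in every small triangle, because the side lengths determine the angles. It also shows that $S$ is continuous.

For $s<r$, integrating the continuous right derivative gives $2s=S(s)\int_0^\pi\sin\angle_x(o,y)\,d\theta$. Applying (7) at both $o$ and $x$ shows that $\angle_x(o,y)\to\pi-\theta$ as $s\to0$. Hence $S(s)/s\to1$.

*Step 4: the local metric.* Take $x_1,\dots,x_4$ in order on a chord, with gaps $t,u-t,t$, and take $y$ off the chord. The angular coordinate at $y$ is injective modulo $\pi$ along $[x_1,x_4]$, so the angles $\theta_{ij}=\angle_y(x_i,x_j)$ add. Therefore

$$\sin\theta_{12}\sin\theta_{34}+\sin\theta_{23}\sin\theta_{14}=\sin\theta_{13}\sin\theta_{24}.$$

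By (8), $\sin\theta_{ij}$ is a fixed positive multiple of $S(|x_ix_j|)/\big(S(|yx_i|)S(|yx_j|)\big)$. Substituting gives

$$S(u+t)\,S(u-t)=S(u)^2-S(t)^2 .$$

Divide by $S(u)^2$, take logarithms, and divide by $t^2$. The limit as $t\to0$ is locally uniform and gives $(\log S)''=-S^{-2}$. So $S$ is smooth and $SS''-S'^2=-1$. Differentiating shows that $S''/S$ is constant, so $S=\operatorname{sn}_\kappa$ for some $\kappa$.

Let $x=(s,\theta)$ with $s>0$, and let $x'=(s',\theta')$ be at distance $t\to0$ from $x$. With $\phi=\angle_x(o,x')$, equations (7) and (8) give

$$s'-s=-t\cos\phi+o(t),\qquad S(s')\,|\sin(\theta'-\theta)|=S(t)\sin\phi .$$

So the points of $\mathbb M_\kappa$ with these coordinates are at distance $t+o(t)$. Distances from $o$ agree exactly. The coordinate homeomorphism therefore preserves lengths, and it is an isometry near $o$.

*Step 5: the whole triangle.* Since $U$ is connected, $\kappa$ does not depend on $o$. Since $U$ is contractible, there is a locally isometric developing map $U\to\mathbb M_\kappa$. It sends segments to geodesics of equal length.

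When $\kappa>0$, these lengths are at most $\pi/\sqrt\kappa$, because a minimizing geodesic has no interior conjugate point. So in all cases the map preserves distances, and it extends to $T=\bar U$. If $x,x'\in T$ had antipodal images, all of $T$ would lie in $[x,x']$, which is false. ∎

We can now state the main result. Hilbert spaces may have any dimension. Spheres and hyperbolic spaces are modelled on them and may have any curvature. A *convex* subset of a sphere contains no antipodal pair and contains the shorter arc between any two of its points.

**Theorem 1 (Pairwise Ambiguity Decomposition (PAD) Theorem).** *Let $l$ be a strictly increasing function of the distance in a geodesic space $\mathcal Y$. The following are equivalent.*

1. *(Label-free diversity suffices for two experts.) Property (LF) holds.*
2. *(Monotonicity.) For every convex ensemble and all $Y,Y'$, if $l(Y,f_k)\le l(Y',f_k)$ for all $k$, then $l(Y,f)\le l(Y',f)$.*
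3. *(Pairwise diversity suffices.) For every $K$, the ensemble loss $l(Y,f)$ is a function of the weights, the expert losses $l(Y,f_k)$ and the pairwise losses $l(f_j,f_k)$.*
4. *(Geometry.) The space $\mathcal Y$ is a real tree, or is isometric to a convex subset of a Hilbert space, a hyperbolic space or a sphere.*

*Proof.* Lemma 1 gives $1\Rightarrow2$. Taking $K=2$ gives $2\Rightarrow1$ and $3\Rightarrow1$.

$1\Rightarrow4$. Suppose $\mathcal Y$ is not a tree. By Lemmas 5, 6 and 10, proper triangles exist and each has a curvature. We first show that these curvatures agree.

Let two proper triangles share the side $[a,b]$. For small $\eta>0$, each hull contains a point at distance $|ab|/2+\eta$ from both $a$ and $b$. By Lemma 1, these two points are equally far from the midpoint of $[a,b]$. We obtain two model right triangles with the same three sides. For given legs, the hypotenuse is strictly decreasing in $\kappa$, so the two curvatures are equal.

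Next, let $abc$ be proper and $x\neq a$. We claim that $axb$ or $axc$ is proper. Otherwise, for each $v\in\{b,c\}$, either $[a,v]$ overlaps $[a,x]$ or $a\in[x,v]$. If the same case holds for $b$ and $c$, then $[a,b]$ and $[a,c]$ overlap, using non-branching in the second case. If different cases hold, the model triangle $abc$ has a straight angle at $a$. Both are impossible.

So $[a,x]$ is a side of a proper triangle with the same curvature $\kappa$ as $abc$. Repeating the argument at $x$ shows this for every nontrivial segment. Hence all proper triangles have curvature $\kappa$, and all distances are below $\pi/\sqrt\kappa$ if $\kappa>0$.

Rescale so that $\kappa\in\{0,1,-1\}$, and put

$$Q(x,y)=\tfrac12|xy|^2,\qquad 1-\cos|xy|,\qquad \cosh|xy|-1$$

in the three cases respectively. Every triangle is collinear or a model triangle. So for every $y$ and every unit-speed segment $\gamma$,

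$$\tfrac{d^2}{dt^2}Q(y,\gamma(t))=1-\kappa\,Q(y,\gamma(t)). \tag{9}$$

We construct the embedding in the manner of Schoenberg [12]. Fix $o$ and define

$$G(x,y)=Q(o,x)+Q(o,y)-Q(x,y)-\kappa\,Q(o,x)Q(o,y).$$

By the model law of cosines, $G(x,y)$ is $\operatorname{sn}_\kappa|ox|\,\operatorname{sn}_\kappa|oy|$ times the cosine of an angle. Hence $G(x,y)^2\le G(x,x)G(y,y)$. If $\gamma$ joins $a$ to $b$ and has length $\ell$, equation (9) gives

$$\operatorname{sn}_\kappa(\ell)\,G(\cdot,\gamma(t))=\operatorname{sn}_\kappa(\ell-t)\,G(\cdot,a)+\operatorname{sn}_\kappa(t)\,G(\cdot,b).$$

All positive ratios of the two coefficients occur. So the nonnegative multiples of the functions $G(\cdot,x)$ are closed under addition. Every real combination $\sum_ic_iG(\cdot,x_i)$ therefore has the form $\lambda G(\cdot,x)-\mu G(\cdot,y)$, and

$$\sum_{i,j}c_ic_jG(x_i,x_j)=\lambda^2G(x,x)-2\lambda\mu\,G(x,y)+\mu^2G(y,y)\ge0 .$$

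Thus $G(x,y)=\langle\xi(x),\xi(y)\rangle$ for some map $\xi$ into a Hilbert space $\mathcal H$.

If $\kappa=0$, then $\xi$ is an isometric embedding. If $\kappa=\pm1$, give $\mathbb R\oplus\mathcal H$ the form $ss'+\kappa\langle\xi,\xi'\rangle$ and map $x$ to $(1-\kappa Q(o,x),\xi(x))$. The images of $x$ and $y$ have product $1-\kappa Q(x,y)$. This is therefore an isometric embedding into the sphere or the upper hyperboloid. In each case the image is convex, because segments map to segments.

$4\Rightarrow3$. Let $f\in[f_1,f_2]$. In a tree, $|Yf|=\max_k(|Yf_k|-|ff_k|)$. In the other three geometries, (9) determines $Q(Y,\cdot)$ on a segment from its end values. In each case, $|Yf|$ is determined by $|Yf_1|$, $|Yf_2|$, $|f_1f_2|$ and the weight. By induction, the distances from $g_k$ to $Y$ and to all experts are determined by the stated data. ∎

Thus the most general label-free diversity succeeds exactly when pairwise diversity does. The next corollary gives closed forms, using the normalized mean in the curved cases. The case $\kappa=0$ is AD, and the case $\kappa=1$ rearranges a familiar identity of directional statistics [13].

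**Corollary 1 (GAD without a Remainder).** *In curvature $\kappa\in\{0,\pm1\}$, let $f$ be $\sum_kw_kf_k$, rescaled onto the sphere or hyperboloid when $\kappa\ne0$. Put $P=\sum_{j,k}w_jw_kQ(f_j,f_k)$. Then*

$$Q(Y,f)=\sum_kw_kQ(Y,f_k)-\frac{Q''(Y,f)}{Q''(f,f)}\,A,\qquad A=\sum_kw_kQ(f,f_k)=\frac{P}{1+\sqrt{1-\kappa P}}, \tag{10}$$

*where $Q''=1-\kappa Q$ is the second derivative in (9). In a real tree, every $f\in\operatorname{conv}\{f_1,\dots,f_K\}$ satisfies*

$$d(Y,f)=\max_k\big[d(Y,f_k)-d(f,f_k)\big]. \tag{11}$$

*Proof.* For $\kappa=\pm1$, write $\sum_kw_kf_k=Rf$ with $R>0$. Take the product of this vector with $Y$, with $f$ and with itself. This gives

$$1-\kappa\sum_kw_kQ(Y,f_k)=R\,\big(1-\kappa Q(Y,f)\big),\qquad R=1-\kappa A,\qquad R^2=1-\kappa P,$$

and (10) follows.

In a tree, $f$ lies on some $[f_j,f_k]$, and hence on $[Y,f_j]$ or $[Y,f_k]$. Together with the triangle inequality, this gives (11). ∎

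Equation (10) has the shape proposed in [1]: weighted expert loss minus a curvature ratio times a label-free spread. The remainder vanishes once the curvatures are evaluated at $f$.

Because Theorem 1 needs no compactness, it also controls approximate formulas uniformly in the dimension.

**Corollary 2 (Stability).** *Given a modulus of continuity $\omega$, an integer $n$ and $\epsilon>0$, there is $\delta>0$ with the following property. Let $\mathcal Y$ be geodesic with diameter at most $1$. Suppose each pair $f_1,f_2$ has a midpoint $f$ and a function $\Phi$ with modulus $\omega$ such that*

$$\big|d(Y,f)-\Phi\big(d(Y,f_1),d(Y,f_2)\big)\big|\le\delta\qquad\text{for all }Y.$$

*Then any $n$ points of $\mathcal Y$ map into one of the spaces of Theorem 1 with every distance changed by at most $\epsilon$.*

*Proof.* Otherwise, take counterexamples $\mathcal Y_j$ with $\delta_j\to0$. Their ultralimit is geodesic [14, Ch. I.5]. Limits of the given midpoints are midpoints, and the common modulus shows that they satisfy (LF). So the ultralimit is one of the spaces of Theorem 1. It contains the limit of the offending $n$-tuples, whose distances are within $\epsilon$ of those of some $j$-th tuple. This is a contradiction. ∎

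## III. PAD for Common Loss Functions

### A. Squared and Absolute Error Losses

Every strictly increasing function of Euclidean distance has a pairwise formula. This includes both smoothed absolute errors in [1].

A normed space of dimension at least two is not a tree, and its dilations rule out $\kappa\ne0$. So only inner-product norms qualify, in agreement with classical characterizations [15]. For multivariate $\ell_p$ losses with $p\neq2$, no label-free diversity determines the ensemble loss.

### B. Cosine, Hellinger and Hyperbolic Losses

The cosine loss on a convex set of unit vectors is $Q$ with $\kappa=1$. The square-root map identifies probability densities with such a set, and $Q$ becomes the squared Hellinger distance $1-\int\sqrt{pp'}$. Hence (10) holds for this loss, and the Fisher–Rao distance also has a pairwise formula. Hyperbolic embeddings give the case $\kappa=-1$.

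### C. Hierarchical Loss

Path length in a weighted taxonomy, with predictions allowed along edges, satisfies (11). By Theorem 1, trees are the only connected finite metric graphs with a pairwise formula.

### D. Wasserstein Loss

Quantile functions identify the 2-Wasserstein space of the line with a convex cone in $L^2(0,1)$. So (10) holds with $\kappa=0$. This space is not locally compact, and its geodesics need not extend.

Over $\mathbb R^n$ with $n\ge2$, the measures $\frac12(\delta_{e_1}+\delta_{-e_1})$ and $\frac12(\delta_{e_2}+\delta_{-e_2})$ have several midpoints. So (LF) fails by Lemma 1.

### E. Multi-Task Losses

Consider the loss $d_1^2+d_2^2$ on a product of two geodesic spaces, each with more than one point. The product contains a flat rectangle, which excludes trees and nonzero curvature. A pairwise formula therefore exists exactly when both factors are convex subsets of Hilbert spaces. In particular, two tasks can each have an exact decomposition while their sum has none.

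## IV. Conclusion and Future Work

We determined all geodesic losses for which individual accuracy and label-free diversity fix the loss of an ensemble. There are four geometries, and in each of them pairwise diversity is enough. For every other geodesic loss, some remainder is unavoidable whatever the form of the decomposition.

The theorem does not cover losses that are not functions of a geodesic metric, such as the margin losses in [1]. It also requires the combiner to lie between the experts. Removing either restriction remains open. Finally, Corollary 2 gives no rate, and an explicit dependence of $\delta$ on $\epsilon$ would quantify the unavoidable error for a given loss.
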